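# Populations of Unlabeled Networks with Gaussian Noise: The Sharp Risk of Aligning and Averaging at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Means and principal components of unlabeled networks are commonly computed by aligning each observation to a reference and averaging. We determine how accurate this strategy can be when graph matching is exact and free. The observations are relabeled copies of an arbitrary template on $n$ nodes, with $D\asymp n^2$ attributes and Gaussian noise of variance $\sigma^2$. We consider all procedures that inspect $s\ge1$ networks and otherwise use population averages of bounded functions of $b\ge1$ networks. They may use up to $\exp(n^{1/3})$ averages, each known to within $n^{-a}$ for a fixed $a\ge4$. For $r=s+b\le n/\log^6n$, their minimax squared error in Graph Space is $(2+o(1))\sigma^2\sqrt{D\log(n!)/r}$.

Given a large enough sample, one iteration of the *Align All and Compute* algorithm attains this value for $r=2$, where it has order $\sigma^2n^{3/2}\sqrt{\log n}$. The Fréchet mean has error $O(\sigma^2n\log n)$. With stochastic rounding, polynomially many iterations and a sample of at least a suitable polynomial size, we show that the algorithm misses the Fréchet mean entirely for typical Gaussian templates at the larger scale. The lower bound for averaging procedures extends to geodesic principal components.

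*Keywords:* Network-valued data, Graph Space, Fréchet mean, Graph matching, Minimax risk, Statistical queries

## 1 Introduction

When the networks in a sample have no common node labels, even their average depends on a choice of correspondences. Graph Space (Jain and Obermayer, 2009; Kolaczyk et al., 2020; Calissano et al., 2020) handles this by identifying adjacency matrices that differ by a node permutation. Means and principal components then become least squares problems in a quotient space. Calissano et al. (2020) approach them with *Align All and Compute* (AAC), a relative of generalized Procrustes analysis (Gower, 1975). It starts at one observation, matches the others to it, recomputes the statistic and repeats. They prove that it stops, almost surely at a local minimum, and they name the inexactness of graph matching as a practical limitation.

This leaves open what the algorithm computes when the matching *is* exact. Its target is well behaved: under Gaussian noise of variance $\sigma^2$, the population Fréchet mean is within squared distance $8\sigma^2\log n!$ of the template (Devilliers et al., 2017, Theorem 3.3). Mixon et al. (2026) show that Fréchet means in orbit spaces are generically unique and NP-hard to compute, and they give optimality certificates, but they do not analyze the iteration.

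A separate literature asks when the hidden permutations of Gaussian random graphs can be recovered or detected. The threshold is known sharply for two graphs (Wu et al., 2022, 2023) and for any fixed number (Vassaux and Massoulié, 2025; Ameen and Hajek, 2026). It is known up to constants for a growing number (Even and Ganassali, 2025). For cyclic shifts, Romanov et al. (2021) observe that matching two noisy copies needs far more signal than matching one copy to the template. These results do not settle our question. AAC performs many matchings, pools them and feeds the result back, so it might amplify a signal that no single matching can detect.

We show that such amplification is impossible in the worst case, for any procedure built from averages of inverse polynomial precision. Write $D$ for the number of attributes of a network, and set

$$N=\log n!,\qquad R_r=2\sigma^2\sqrt{DN/r}.$$

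Under Gaussian noise we prove the following.

1. Procedures that handle $r$ networks at a time, at least one of them stored, and that otherwise use at most $\exp(n^{1/3})$ such averages, have minimax risk $(1+o(1))R_r$. This holds for $2\le r\le n/\log^6n$ (Theorem 4).
2. For every template, all iterates of AAC from the first onward have risk at most $(1+o(1))R_2$, provided the sample size is much larger than $\sqrt{n/\log n}$ (Theorem 7). No asymmetry or curvature condition is needed.
3. This is the sharp worst-case risk of AAC when it is run with stochastic rounding, for polynomially many iterations, on a sufficiently large sample. For typical Gaussian templates of squared norm about $0.99R_2$, its iterates are asymptotically no closer to the sample Fréchet mean than the empty graph is (Theorem 8).

Thus AAC is optimal among procedures of its kind, and its risk exceeds that of the Fréchet mean by a factor of order at least $\sqrt{n/\log n}$.

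Our model of averaging is the statistical query model (Kearns, 1998; Feldman et al., 2017), with the multi-sample queries of Feldman and Ghazi (2017) and with direct access to some observations. The lower bound shows that the averages reveal only a bounded number of subgraph statistics of the template. It borrows the use of noise to remove high-degree terms (Brennan et al., 2021) and the truncated second moment method (Niles-Weed and Zadik, 2020; Wu et al., 2023).

Section 2 sets up the model. Section 3 proves the geometric estimates behind the upper bounds. Section 4 contains the statistical results, and Section 5 discusses their scope. The main lower bound is proved in the Appendix.

## 2 Graph Space and averaging procedures

Let $n\ge3$. For directed networks with node attributes, the total space is $X=\mathbb R^{n\times n}$, of dimension $D=n^2$. For undirected networks, $X$ has one coordinate for each unordered pair of distinct nodes, and $D=\binom n2$. All results hold in both cases. The group $T$ of node permutations acts orthogonally on $X$, and Graph Space $X/T$ has the metric

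$$d(x,y)=d_{X/T}([x],[y])=\min_{t\in T}\|tx-y\|.$$

For $L\subset X$, put $d(x,L)=\inf_{y\in L}d(x,y)$.

Given a template $x\in X$, the population $P_x$ is the law of

$$Y=t(x+\sigma W),$$

where $t$ is uniform in $T$ and $W$ is an independent standard Gaussian vector. The risk of an estimator $\hat x$ is $\mathbb E\,d(\hat x,x)^2$. The noise level is known, and we take $\sigma=1$ in all proofs. Limits are as $n\to\infty$.

**Definition 1.** An *averaging procedure* with parameters $(s,b,Q,\eta)$ receives $s$ independent *stored networks* $Y_1,\dots,Y_s\sim P_x$. It then makes at most $Q$ *queries*. A query is a measurable function $\varphi:X^b\to[-1,1]$, and its *answer* is a number within $\eta$ of $\int\varphi\,dP_x^{\otimes b}$. Each query, and the final output, may depend in any measurable way on the stored networks, the earlier answers and internal randomness. The *order* of the procedure is $r=s+b$.

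An *answer rule* specifies an answer for every template and query. The minimax risk is

$$\mathcal R(s,b,Q,\eta)=\inf_{\text{procedures}}\ \sup_{x,\ \text{answer rules}}\mathbb E\,d(\hat x,x)^2 .$$

Computation is unrestricted. In particular, a query may solve a graph matching problem exactly.

**Example 1.** AAC for the Fréchet mean stores its initial observation and then requests the coordinates of the average aligned network. AAC for geodesic principal components also requests second moments. After clipping and rescaling these statistics, both have order $2$. So do the EM algorithm and full-batch gradient descent on an average loss, when started from one observation. Averages of pairwise distances or kernels correspond to $b=2$.

**Remark 1.** Some limit on precision is needed in a statement about all procedures. Exact sample averages of indicator functions would reveal every observation by bisection.

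## 3 On the geometry of noisy alignments

We use two standard estimates. If $W$ is standard Gaussian, $e_1,\dots,e_M$ are unit vectors, and $\Pi_1,\dots,\Pi_M$ are orthogonal projections of rank at most $p$, then

$$\mathbb E\max_j\langle e_j,W\rangle\le\sqrt{2\log M},\qquad \mathbb E\max_j\|\Pi_jW\|^2\le4\log M+2p.\tag{1}$$

The second follows from Jensen's inequality and $\mathbb E e^{\chi^2_p/4}=2^{p/2}$.

### 3.1 Level sets of the Fréchet function

For an independent sample $Y_1,\dots,Y_k\sim P_x$, let $F_k(m)=k^{-1}\sum_id(m,Y_i)^2$. Its minimizers are the sample Fréchet means. The first lemma shows that decreasing $F_k$ cannot move a point much farther from the template.

**Lemma 1.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi^2\le4\sigma^2(N+D/k)$ such that, for all $m,m'\in X$ and $\beta\ge0$,*

$$F_k(m')\le F_k(m)+\beta^2\quad\Longrightarrow\quad d(m',x)\le d(m,x)+2\Xi+\beta .$$

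*Proof.* Since $F_k$ ignores labels, take $Y_i=x+W_i$ and write $\mathbf W=(W_i)_i$. For $\mathbf t\in T^k$, the vector $v_{\mathbf t}=(t_im-x)_i$ lies in a subspace of $X^k$ that has dimension at most $D+1$ and does not depend on $m$. Let $\Pi_{\mathbf t}$ project onto this subspace, and put $\Xi=k^{-1/2}\max_{\mathbf t}\|\Pi_{\mathbf t}\mathbf W\|$. The moment bound follows from (1).

Define

$$\tilde F(m)=F_k(m)-\frac{\|\mathbf W\|^2}k+\Xi^2=\min_{\mathbf t}\left(\frac{\|v_{\mathbf t}\|^2-2\langle v_{\mathbf t},\mathbf W\rangle}k+\Xi^2\right).$$

The term indexed by $\mathbf t$ lies between $(k^{-1/2}\|v_{\mathbf t}\|-\Xi)^2$ and $(k^{-1/2}\|v_{\mathbf t}\|+\Xi)^2$. Also $\min_{\mathbf t}k^{-1/2}\|v_{\mathbf t}\|=d(m,x)$. Hence $|\tilde F(m)^{1/2}-d(m,x)|\le\Xi$ for every $m$, which gives the implication. □

Taking $m=x$ gives a finite-sample version of the bound of Devilliers et al. (2017).

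**Corollary 2.** *Every sample Fréchet mean $\bar x$ satisfies $d(\bar x,x)\le2\Xi$. Its risk is at most $16\sigma^2(N+D/k)$.* □

### 3.2 Averaging a joint matching

A *joint matching* of $y_1,\dots,y_r\in X$ is a tuple $\mathbf t\in T^r$ that minimizes $\sum_{i<j}\|t_iy_i-t_jy_j\|^2$. Let $A(y_1,\dots,y_r)$ be the average of $t_1^{-1}t_ry_r$ over all joint matchings. For $r=2$ and almost every input, this is $y_2$ placed in optimal position with respect to $y_1$.

**Lemma 3.** *Let $1\le s<r$ and $m=\mathbb E[A(Y_1,\dots,Y_r)\mid Y_1,\dots,Y_s]$. For every template $x$,*

$$\big(\mathbb E\,d(m,x)^2\big)^{1/2}\le\sqrt{R_r}+10\,\sigma\sqrt N .$$

*Proof.* We have $A(u_1y_1,\dots,u_ry_r)=u_1A(y_1,\dots,y_r)$ for all $u_i\in T$, so we may take $Y_i=x+W_i$. Draw $\mathbf t$ uniformly from the joint matchings, and put

$$V=\sum_{i<j}\|t_ix-t_jx\|^2,\qquad B_{\mathbf t}=\sum_{i<j}\langle t_iW_i,t_jW_j\rangle .$$

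With $z=r^{-1}\sum_it_ix$, we have $V=r\sum_i\|t_ix-z\|^2$. Comparing $\mathbf t$ with the identity tuple gives

$$V\le-2r\sum_i\langle t_ix-z,t_iW_i\rangle+2B_{\mathbf t}-2B_{\rm id}\le2\sqrt{rV}\,\zeta+2\max_{\mathbf t'}B_{\mathbf t'}-2B_{\rm id}.\tag{2}$$

Here $\zeta$ is the largest length of a projection of $(W_i)_i$ onto one of at most $(n!)^r$ fixed lines. By (1), $\mathbb E\zeta^2\le5rN$.

For fixed $\mathbf t'$, the quadratic form $2B_{\mathbf t'}$ has eigenvalues $r-1$ and $-1$, with multiplicities $D$ and $(r-1)D$. Hence it is centered, and

$$\log\mathbb Ee^{\lambda B_{\mathbf t'}}\le\frac{\lambda^2\binom r2D}{2(1-r\lambda)},\qquad0<\lambda<1/r .$$

There are at most $(n!)^{r-1}$ distinct forms. Applying Jensen's inequality and optimizing in $\lambda$ gives

$$\mathbb E\max_{\mathbf t'}B_{\mathbf t'}\le(r-1)\sqrt{rDN}+r(r-1)N .$$

Let $g=t_1^{-1}t_r$ and $v=\mathbb E\|gx-x\|^2$. By exchangeability, $v=\mathbb EV/\binom r2$. Taking expectations in (2) gives $v\le9\sqrt{Nv}+2R_r+4N$, and therefore

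$$\sqrt v\le\sqrt{2R_r}+11\sqrt N .$$

Now let $Z=(Y_1,\dots,Y_s)$ and $m'=\mathbb E[gx\mid Z]$. Both $x$ and $gx$ represent $[x]$, so

$$\mathbb E\big[\|gx-x\|^2\mid Z\big]=\|m'-x\|^2+\mathbb E\big[\|gx-m'\|^2\mid Z\big]\ge2\,d(m',x)^2 .$$

Thus $\mathbb E\,d(m',x)^2\le v/2$. Finally, $m-m'=\mathbb E[gW_r\mid Z]$. Since $W_r$ is independent of $Z$, (1) bounds the inner product of this vector with any unit vector by $\sqrt{2N}$. Adding the two estimates proves the lemma. □

## 4 Statistics

### 4.1 The risk of averaging

**Theorem 4.** *Fix $a\ge4$. Uniformly over*

$$s,b\ge1,\qquad r=s+b\le\frac n{\log^6n},\qquad n^2\le Q\le e^{n^{1/3}},\qquad n^{-a}\le\eta\le n^{-4},$$

*we have*

$$\mathcal R(s,b,Q,\eta)=(2+o(1))\,\sigma^2\sqrt{\frac{D\log n!}r}.$$

The lower bound holds in a stronger form. Just below the scale $R_r$, the output misses almost all of a typical template, even when the procedure may return many subspaces as guesses.

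**Theorem 5.** *Fix $\kappa,\varepsilon\in(0,1)$ and $a>0$. Suppose that $s,b\ge1$, $r=s+b\le n/\log^6n$, $Q\le e^{n^{1/3}}$ and $\eta\ge n^{-a}$. Let $x$ have independent $\mathcal N(0,\kappa R_r/D)$ coordinates. There is an answer rule with the following property.*

*Let an averaging procedure output at most $e^{n^{1/3}}$ affine subspaces of $X$, each of dimension at most $n$. Then, with probability tending to one, all of them satisfy*

$$d(x,L)^2\ge(1-\varepsilon)\|x\|^2 .$$

*The convergence is uniform over the procedure and over $s,b,Q,\eta$.*

*Proof.* See Appendix. □

Here $\|x\|^2/R_r\to\kappa$ in probability, and $\sigma^2N=o(R_r)$. Every population Fréchet mean is within $\sigma\sqrt{8N}$ of $[x]$, so the conclusion also holds with any such mean in place of $x$.

*Proof of Theorem 4.* For the lower bound, apply Theorem 5 to a single point and let $\kappa\uparrow1$ and $\varepsilon\downarrow0$.

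For the upper bound, put $\Delta=A(Y_1,\dots,Y_r)-Y_1$. Query the $D$ coordinates of $\Delta/n^3$, clipped to $[-1,1]$. Return $Y_1$ plus $n^3$ times the vector of answers. Without clipping and answer errors, this is the estimator of Lemma 3.

The answer errors contribute at most $n^3\eta\sqrt D\le1$ in norm. Optimality of the joint matching gives $\|\Delta\|^2\le r\sum_i\|W_i\|^2$. The mean squared clipping error is therefore at most

$$\mathbb E\big[\|\Delta\|^2;\|\Delta\|>n^3\big]\le n^{-12}\,\mathbb E\|\Delta\|^6\le15\,n^{-12}(r^2D)^3\le15 .$$

Since $N=o(R_r)$, Lemma 3 completes the proof. □

By Corollary 2, about $n/\log n$ stored networks suffice for risk $O(\sigma^2n\log n)$. Theorem 4 shows that, up to logarithmic factors, no smaller order does. At the other extreme, storing no network is much worse than storing one.

**Proposition 6.** *For fixed $a>0$ and $\varepsilon\in(0,1)$, we have $\mathcal R(0,1,n^a,n^{-a})\ge(1-o(1))\,\sigma^2Dn^{-\varepsilon}$.*

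*Proof.* See Appendix. □

### 4.2 The Fréchet mean

We now turn to AAC on an actual sample $Y_1,\dots,Y_k\sim P_x$. Let $A_0(m,y)$ be a point of $[y]$ closest to $m$, with ties broken by a fixed measurable rule. By exchangeability, we may assume that the initial observation is $Y_1$.

**Algorithm 1** (AAC; Calissano et al., 2020). Set $m_0=Y_1$, and for $j\ge0$ set

$$m_{j+1}=\frac1k\sum_{i=1}^kA_0(m_j,Y_i).$$

**Theorem 7.** *For every template $x$ and every $k\ge2$,*

$$\Big(\mathbb E\sup_{j\ge1}d(m_j,x)^2\Big)^{1/2}\le\sqrt{R_2}+15\,\sigma\sqrt{N+D/k}.$$

*In particular, if $k/\sqrt{n/\log n}\to\infty$, the risk is at most $(1+o(1))R_2$ under any stopping rule that allows one iteration.*

*Proof.* Let $m=\mathbb E[A(Y_1,Y_2)\mid Y_1]$. Almost surely $A_0(Y_1,Y_i)=A(Y_1,Y_i)$ for all $i\ge2$. Given $Y_1$, these vectors are independent with mean $m$. Hence

$$\mathbb E\|m_1-m\|^2=\frac{\mathbb E\|Y_1-m\|^2+(k-1)\,\mathbb E\|A(Y_1,Y_2)-m\|^2}{k^2}\le\frac{\mathbb E\,d(Y_1,Y_2)^2}k\le\frac{2D}k .$$

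An AAC step never increases $F_k$. Lemma 1 therefore gives $\sup_{j\ge1}d(m_j,x)\le d(m_1,x)+2\Xi$. Combine these bounds with Lemma 3. □

For a matching lower bound we account for finite precision. *Stochastic rounding* with mesh $h$ replaces a number $y$ by $h\lfloor y/h+U\rfloor$, where $U$ is a fresh uniform variable on $[0,1]$.

**Theorem 8.** *Fix $a\ge1$ and let $k\ge n^{5a+9}$. Run Algorithm 1 for $\lfloor n^a\rfloor$ iterations, stochastically rounding every coordinate of each new iterate with mesh $\sigma n^{-a}$.*

*(i) For any data-dependent index $1\le j\le n^a$,*

$$\sup_x\mathbb E\,d(m_j,x)^2=(1+o(1))\,\sigma^2\sqrt{2D\log n!}.$$

*(ii) Fix $\kappa,\varepsilon\in(0,1)$, and let $x$ have independent $\mathcal N(0,\kappa R_2/D)$ coordinates. With probability tending to one, every sample Fréchet mean $\bar x$ satisfies*

$$d(\bar x,x)^2\le\varepsilon\|x\|^2\qquad\text{and}\qquad\min_{j\le n^a}d(m_j,\bar x)^2\ge(1-\varepsilon)\|\bar x\|^2 .$$

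*Proof.* Put $h=n^{-a}$. Rounding moves $m_1$ by at most $nh\le1$. Each later step increases $F_k$ by at most $Dh^2$, for a total of at most $n$. The proof of Theorem 7, using Lemma 1 with $\beta=\sqrt n$, gives the upper bound in (i).

For the lower bounds, draw $x$ as in (ii). We use a coupling by shared rounding variables, as in Impagliazzo et al. (2022). Let $M(m)=\int A_0(m,y)\,dP_x(y)$. Define an ideal run by setting $m_0^*=Y_1$ and letting $m_{j+1}^*$ be the rounding of $M(m_j^*)$.

Put $\tau=n^{-2a-3}$. The probability that some rounding in the ideal run can be changed by moving its input by at most $\tau$ is at most $n^{a+2}\cdot2\tau/h=2/n$. Outside this event, any run from $Y_1$ that uses the same rounding variables, and approximates each $M(m_j^*)$ coordinatewise within $\tau$, coincides with the ideal run. We apply this to two runs.

The first is an averaging procedure with $s=b=1$ and $\eta=n^{-2a-7}$. It estimates $M(m)$ by querying the clipped coordinates of $A_0(m,\cdot)/n^3$, rounds the result, and outputs all its iterates. When $\|x\|\le n$, which has probability tending to one, the clipping bias is smaller than every inverse power of $n$. Its errors are then below $\tau$ under every answer rule.

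The second is the run on the sample. Given $x$, the ideal run is independent of $Y_2,\dots,Y_k$. Since $\|A_0(m,y)\|=\|y\|$ and $\mathbb E\|Y_i\|^2\le2n^2$ for large $n$,

$$\mathbb E\Big\|\frac1k\sum_{i=1}^kA_0(m_j^*,Y_i)-M(m_j^*)\Big\|^2\le\frac{10n^2}k .$$

The probability that one of these errors exceeds $\tau$ is at most $10n^{a+2}/(k\tau^2)\le10/n$.

The two runs therefore coincide with probability tending to one. By Theorem 5, for each fixed $\varepsilon'>0$ we have $\min_jd(m_j,x)^2\ge(1-\varepsilon')\|x\|^2$ with probability tending to one. Letting $\kappa\uparrow1$ and $\varepsilon'\downarrow0$ completes (i). Finally, $\Xi/\|x\|\to0$ in probability, so Corollary 2 and the triangle inequality give (ii). □

### 4.3 Geodesic principal components

A generalized geodesic is the image in $X/T$ of a line in $X$. A first geodesic principal component of a population minimizes the expected squared distance to such a curve. Consider the population $P_x^\pm=\frac12(P_x+P_{-x})$, whose signal lies on the generalized geodesic $\mathbb Rx$.

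**Corollary 9.** *For every $x$, any line $L$ representing a first geodesic principal component of $P_x^\pm$ satisfies*

$$d(x,L)^2\le\sigma^2(32N+48).$$

*On the other hand, Theorem 5 remains true for procedures whose stored networks and averages come from $P_x^\pm$.*

*Proof.* Let $S$ be a uniform sign, and let $Sx+v$ be a point of $\bigcup_ttL$ closest to $Sx+W$. Comparison with the line $\mathbb Rx$ gives $\mathbb E\|v-W\|^2\le\mathbb E\|W\|^2$. The vector $v$ lies in one of $n!$ fixed subspaces of dimension at most $3$. By (1),

$$\mathbb E\|v\|^2\le2\,\mathbb E\langle v,W\rangle\le2\sqrt{(4N+6)\,\mathbb E\|v\|^2}.$$

Since $\|v\|\ge d(x,L)$ when $S=1$, the first claim follows.

A procedure for $P_x^\pm$ can be simulated from $P_x$ with the same parameters. Multiply the stored networks by independent signs, and average each query over the signs of its arguments. This proves the second claim. □

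Under the conditions of Theorem 5, even the affine span of $n$ computed components therefore misses a direction that the true first component captures.

## 5 Discussion and conclusion

In the Gaussian template model, exact graph matching does not suffice to compute the Fréchet mean by aligning and averaging at finite precision. The attainable risk is determined by the number $r$ of networks handled together, and it decreases as $r^{-1/2}$ up to $r=n/\log^6n$. Two features of AAC come out well. Starting from an observation lowers the attainable risk from nearly $\sigma^2n^2$ to about $\sigma^2n^{3/2}$. Its first iteration is already optimal among procedures of order two, including the constant.

The scope of the results is as follows. They are asymptotic in $n$ and assume independent Gaussian noise. The upper bounds hold for every template. The lower bounds use random templates, so particular templates may be much easier.

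For AAC on a finite sample, the upper bound holds in exact arithmetic. The lower bound needs stochastic rounding, a polynomial number of iterations and a large sample, and we have not proved it without these conditions. Methods that update a running estimate with one observation at a time, such as the inductive mean of Sturm (2003), fall outside Definition 1. Whether a comparable bound holds for every streaming method that can store only $r$ networks remains open.

## Appendix: Proofs of Theorem 5 and Proposition 6

We write $\gamma$ for standard Gaussian measure on the relevant space, and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. Constants $c,C>0$ may depend on the fixed parameters, but not on $n$, $r$ or the procedure. Throughout, $n$ is large.

We use the following standard facts (O'Donnell, 2014, Chapter 11).

- The normalized Hermite products $h_\alpha$ form an orthonormal basis of $L^2(\gamma)$.
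- The operator $U_\lambda f(y)=\mathbb Ef(\lambda y+\sqrt{1-\lambda^2}\,W)$ multiplies $h_\alpha$ by $\lambda^{|\alpha|}$.
- For $p\ge2$, we have $\|h_\alpha\|_p\le(p-1)^{|\alpha|/2}$.

The $T$-orbit of a multi-index on $X$ is an unlabeled multigraph $H$ with $|H|=|\alpha|$ edges. Let $h_H$ be the sum of the $h_\alpha$ over this orbit, normalized in $L^2(\gamma)$. These functions form an orthonormal basis of the $T$-invariant functions. A multigraph with $j\ge1$ edges has at most $2j$ non-isolated nodes, so

$$\#\{H:|H|=j\}\le\binom{4j^2+j-1}j\le(14j)^j .\tag{3}$$

This bound does not depend on $n$.

### Proof of Theorem 5

The proof rests on the following lemma, which is proved afterwards. For fixed $r$, its threshold is the known alignment threshold cited in Section 1. We need exponentially small exceptional probabilities and uniformity in $r$.

**Lemma 10.** *Fix $\kappa_1\in(0,1)$. Let $2\le r\le n/\log^6n$ and $\omega=2\kappa_1\sqrt{N/(rD)}$. Put*

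$$Y_i'=t_i\big(\sqrt\omega\,\xi+\sqrt{1-\omega}\,W_i\big),\qquad1\le i\le r,$$

*where $\xi$ and the $W_i$ are standard Gaussian, the $t_i$ are uniform, and all are independent. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-cN}$ such that every $f\in L^2(\gamma)$ on $X^r$ satisfies*

$$\mathbb E\big[|f(Y_1',\dots,Y_r')|;\mathcal E\big]\le e^{Cr\log^2n}\,\|f\|_2 .$$

Write $x=\theta\xi$, with $\xi$ standard Gaussian and $\theta^2=\kappa R_r/D$. Set

$$\rho^2=\frac{\theta^2}{1+\theta^2},\qquad\ell=\Big\lfloor\frac1{100\rho^2}\Big\rfloor\asymp\sqrt{\frac{nr}{\log n}} .$$

The restriction on $r$ implies

$$r\theta^2\to0,\qquad\rho^2\le n^{-1/3},\qquad r\log^2n+n^{1/3}=o(\ell),\qquad\ell\log n=o(N).\tag{4}$$

**Step 1: a short summary of the template.** Define the vector

$$u(\xi)=\big(\rho^{|H|}h_H(\xi)\big)_{|H|\le\ell}.$$

Its coordinate at the empty multigraph is $1$. For $1\le j\le\ell$, (3) gives

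$$\mathbb E\sum_{j\le|H|\le\ell}u_H(\xi)^2\le\sum_{i=j}^\ell(14i\rho^2)^i\le2(14j\rho^2)^j,$$

because the ratio of consecutive terms is at most $14e\ell\rho^2<1/2$. Choose a constant $j_0$ for which the right side, at $j=j_0$, is at most $n^{-2a-7}$. By Markov's inequality and (4), the event

$$\mathcal G=\Big\{\|u(\xi)\|^2\le1+\frac1r,\quad\sum_{j_0\le|H|\le\ell}u_H(\xi)^2\le n^{-2a-6}\Big\}$$

has probability tending to one.

Obtain $\bar u$ from $u(\xi)$ by setting the coordinates with $|H|\ge j_0$ to zero and rounding the others toward zero to multiples of $n^{-a-3}$. Only boundedly many coordinates survive. On $\mathcal G$, the vector $\bar u$ therefore belongs to a deterministic set $\mathcal U$ of size at most $n^C$. Moreover, on $\mathcal G$,

$$\|u(\xi)^{\otimes b}-\bar u^{\otimes b}\|\le b\,\|u(\xi)\|^{b-1}\,\|u(\xi)-\bar u\|\le Cn^{-a-2}\le\eta/2 .\tag{5}$$

For a query $\varphi$, let $\varphi^\circ$ be the function $y\mapsto\varphi(\sqrt{1+\theta^2}\,y)$ averaged over $T^b$. Expand it in the basis $h_{H_1}\otimes\dots\otimes h_{H_b}$. Let $\hat\varphi$ be its coefficient vector, with all coefficients of total degree above $\ell$ set to zero. Then $\|\hat\varphi\|\le1$.

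The answer rule returns $\langle\hat\varphi,\bar u^{\otimes b}\rangle$ whenever this is a valid answer. Otherwise it returns the exact average.

**Step 2: the summary answers every query.** For each fixed $u\in\mathcal U$, define the *$u$-run* by giving the procedure the numbers $\langle\hat\varphi,u^{\otimes b}\rangle$, whether or not they are valid answers. The queries and output of this run depend only on the stored networks and the internal randomness.

Fix $\kappa_1\in(\kappa,1)$, and take $\omega$ and $Y_1',\dots,Y_r'$ from Lemma 10, with the same $\xi$. Put $\lambda=\rho/\sqrt\omega$, so that $\lambda\le\sqrt{\kappa/\kappa_1}<1$. With fresh standard Gaussian vectors $W_i'$, the networks

$$Y_i=\sqrt{1+\theta^2}\,\big(\lambda Y_i'+\sqrt{1-\lambda^2}\,W_i'\big)$$

are independent with law $P_x$ given $\xi$. Use the first $s$ as the stored networks. Let $\Omega$ consist of $W_1',\dots,W_s'$ and the internal randomness.

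Fix $u$ and a position in the sequence of queries of the $u$-run, and let $\varphi$ be the query at that position. Write $U_\lambda\varphi^\circ=p+g$, where $p$ is the part of Hermite degree at most $\ell$. Then $\|p\|_2\le1$ and $\|g\|_2\le\lambda^\ell$. Since $\mathbb E[h_H(Y_i')\mid\xi]=\omega^{|H|/2}h_H(\xi)$,

$$\int\varphi\,dP_x^{\otimes b}=\langle\hat\varphi,u(\xi)^{\otimes b}\rangle+\mathrm{err},\tag{6}$$

where

$$\mathrm{err}=\mathbb E\big[g(Y_{s+1}',\dots,Y_r')\mid\xi,\Omega,Y_1',\dots,Y_s'\big].$$

For fixed $\Omega$, the function $g$ is determined by $Y_1',\dots,Y_s'$. Regarded as a function of all $r$ arguments, it still has $L^2(\gamma)$ norm at most $\lambda^\ell$. Lemma 10 thus gives

$$\mathbb E[|g|;\mathcal E]\le e^{Cr\log^2n}\lambda^\ell .$$

On $\mathcal E^c$ we use a crude bound. Since $|U_\lambda\varphi^\circ|\le1$, we have pointwise

$$|g|\le1+\Big(\sum_{|\alpha|\le\ell}h_\alpha^2\Big)^{1/2}.$$

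The sum runs over at most $(bD+1)^\ell$ Hermite products on $X^b$. Each product has at most $\ell$ nonconstant factors, and each coordinate of each $Y_i'$ is standard normal. Hölder's inequality and the Hermite moment bound therefore give $\mathbb Eh_\alpha(Y_{s+1}',\dots,Y_r')^2\le(2\ell)^\ell$. By the Cauchy–Schwarz inequality,

$$\mathbb E[|g|;\mathcal E^c]\le e^{-cN/2}\,n^{C\ell}.$$

In view of (4), these two bounds give $\mathbb E|\mathrm{err}|\le e^{-c\ell}$. Apply Markov's inequality and take a union bound over at most $Q|\mathcal U|$ queries. With probability tending to one, $|\mathrm{err}|\le\eta/2$ for every query of every $u$-run.

When this event and $\mathcal G$ both hold, (5) and (6) show that every answer in the $\bar u$-run is valid. By induction on the queries, the actual run is then the $\bar u$-run.

**Step 3: no run finds the template.** Condition on the stored networks, their hidden permutations and the internal randomness. The outputs of all $u$-runs are then fixed, while $x$ is Gaussian with covariance $\theta^2(1+s\theta^2)^{-1}I$.

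The squared Euclidean distance from $x$ to a fixed affine subspace of dimension at most $n$ therefore stochastically dominates $\theta^2(1+s\theta^2)^{-1}\chi^2_{D-n}$. Since $s\theta^2\to0$, it is below $(1-\varepsilon/2)\theta^2D$ with probability at most $e^{-cD}$.

The outputs of all $u$-runs, together with all their permutations, make up at most $n^Ce^{n^{1/3}}n!=e^{o(D)}$ subspaces. A union bound completes the proof, since $\|x\|^2/(\theta^2D)\to1$ in probability. □

### Proof of Proposition 6

Take $x=\theta\xi$ with $\theta^2=n^{-\varepsilon}$. Define $\rho$ and $\ell$ from $\theta$ as above, so that $\ell\asymp n^\varepsilon$. Step 1 applies with $r=b=1$, since it only requires $\rho$ to be polynomially small.

There are no stored networks, so the queries of a $u$-run are independent of $\xi$. The error in (6) is now the part of $U_\rho\varphi^\circ(\xi)$ of degree above $\ell$. Its mean absolute value is at most $\rho^\ell$, which is smaller than every inverse power of $n$. The union bound of Step 2 therefore applies. Step 3, with $s=0$ and an arbitrarily small fixed slack, gives risk at least $(1-o(1))\theta^2D$. □

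### Proof of Lemma 10

For $\mathbf t\in T^r$, let $f_{ij}$ be the number of nodes on which $t_i$ and $t_j$ agree. Define the overlap

$$q=q(\mathbf t)=\binom r2^{-1}\sum_{i<j}(f_{ij}/n)^2 .$$

We first establish two estimates for it.

**Lemma 11.** *Let $\mathbf t$ be uniform in $T^r$, where $2\le r\le n$.*

*(i) Uniformly in $r$ and $z\in[0,1]$,*

$$\mathbb P(q\ge z)\le\exp\Big(-(r-1)N\Big(\frac{2z}{1+z}-o(1)\Big)\Big).$$

*(ii) There are absolute constants $q_0,C_0>0$ such that*

$$\mathbb E\big[e^{4(r-1)Nq};\,q\le q_0\big]\le(C_0r)^r .$$

*Proof.* (i) At each node $v$, partition $\{1,\dots,r\}$ according to the value of $t_i(v)$. Call a class *large* if it has at least $r/\log n$ elements. Let $p_v$ be the sum of $|B|-1$ over the large classes $B$. Put $c_v=p_v/(r-1)\in[0,1]$, and let $\bar c$ be the average of the $c_v$.

Set $\psi(c)=c/(2-c)$. The proportion of pairs $\{i,j\}$ that share a large class at $v$ is at most

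$$\frac{p_v(p_v+1)}{r(r-1)}\le\psi(c_v).$$

The last inequality reduces to $(r-1-p_v)(r-2-p_v)\ge0$, which holds because $p_v$ is an integer. The other classes contain a proportion at most $1/\log n$ of the pairs.

Now $q$ is the probability that a random pair $\{i,j\}$ shares a class at each of two independent uniform nodes $v,w$. Hence

$$q\le\mathbb E_{v,w}\min\{\psi(c_v),\psi(c_w)\}+1/\log n .$$

With $y=1-c$, we have $1-\psi(c)=2y/(1+y)$. For $0\le y'\le y\le1$,

$$\frac{2y}{1+y}-\frac y{1+y'}-\frac{y'}{1+y}=\frac{(y-y')(1-y+y')}{(1+y)(1+y')}\ge0 .$$

Apply this to the larger and the smaller of $y_v=1-c_v$ and $y_w=1-c_w$. Independence and Jensen's inequality give

$$\mathbb E_{v,w}\max\{1-\psi(c_v),1-\psi(c_w)\}\ge2\,\mathbb E_vy_v\;\mathbb E_w\frac1{1+y_w}\ge1-\psi(\bar c).$$

Thus $q\le\psi(\bar c)+1/\log n$, which implies $\bar c\ge2q/(1+q)-2/\log n$.

There are at most $\log n$ large classes at each node. So there are at most $(1+\log n)^{rn}=e^{o((r-1)N)}$ patterns of large classes. Fix a pattern and expose $t_1,t_2,\dots$ in order. The pattern prescribes $t_i(v)$ whenever $i$ is a non-minimal element of a large class at $v$.

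If this happens at $n_i$ nodes, the conditional probability of meeting the prescription is at most $(n-n_i)!/n!\le e^{-Nn_i/n}$. Since $\sum_in_i=(r-1)n\bar c$, the pattern has probability at most $e^{-(r-1)N\bar c}$. A union bound proves (i).

(ii) Put $S_j=\sum_{i<j}f_{ij}^2$ and suppose that $q\le q_0$. Then $S_j\le q_0r^2n^2$. Also, $f_{ij}^2$ is the Frobenius inner product of the matrices by which $t_i$ and $t_j$ act on ordered pairs of nodes. The Cauchy–Schwarz inequality therefore gives

$$S_j\le n\sqrt{rn^2+q_0r^2n^2}.$$

Use the first bound when $r\le q_0^{-1/2}$ and the second otherwise. In both cases $S_j\le2q_0^{1/4}rn^2$. For a small enough absolute constant $q_0$, the integers $G_j=\lceil\sqrt{S_j/r}\,\rceil$ are then all at most $n/16$.

If $1\le G_j\le n/16$, then $(\log n)/n\le\log(16G_j)/(16G_j)$. Consequently, on $\{q\le q_0\}$,

$$4(r-1)Nq=\frac{8N}{n^2}\sum_j\frac{S_j}r\le\frac{8\log n}n\sum_jG_j^2\le\sum_j\frac{G_j}2\log(16G_j),$$

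where terms with $G_j=0$ are zero.

We always have $G_j\le\max_{i<j}f_{ij}$ for $j\ge2$, and $G_1=0$. Hence $\mathbb P(G_j\ge f\mid t_1,\dots,t_{j-1})\le r/f!$. It follows that

$$\mathbb E\big[(16G_j)^{G_j/2}\mid t_1,\dots,t_{j-1}\big]\le r\sum_{f\ge0}\frac{(16f)^{f/2}}{f!}=:C_0r,$$

and the series converges. Multiplying these conditional bounds proves (ii). □

*Proof of Lemma 10.* Before relabeling, the vector $\mathbf V=(\sqrt\omega\,\xi+\sqrt{1-\omega}\,W_i)_i$ is centered Gaussian with covariance $I+K$. The matrix $K$ has zero diagonal blocks and off-diagonal blocks $\omega I_D$. Thus

$$\operatorname{tr}K=0,\qquad\|K\|_{\rm op}\le r\omega=o(1),\qquad\nu:=\tfrac14\operatorname{tr}K^2=\kappa_1^2(r-1)N .$$

Let $\Lambda$ be the density of $\mathbf V$ with respect to $\gamma$, and write $K_{\mathbf t}=\mathbf t^{-1}K\mathbf t$.

A permutation with $f$ fixed nodes fixes $f^2$ ordered pairs and at most $\binom f2+n/2$ unordered pairs. In either case its trace on $X$ is at most $D((f/n)^2+2/n)$. Therefore

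$$0\le\operatorname{tr}(KK_{\mathbf t})\le4\nu(q+2/n).\tag{7}$$

Put $J=I-(I+K)^{-1}$ and $J_{\mathbf t}=\mathbf t^{-1}J\mathbf t$. For $\alpha,\alpha'\in[0,2]$, Gaussian integration gives

$$\int\Lambda(y)^\alpha\Lambda(\mathbf ty)^{\alpha'}d\gamma=\det(I+K)^{-(\alpha+\alpha')/2}\det(I-\alpha J-\alpha'J_{\mathbf t})^{-1/2}.$$

Expand the logarithm to second order in $K$, using $J=K-K^2+\cdots$. The remainder is $O(\|K\|_{\rm op}\operatorname{tr}K^2)=o(\nu)$. By (7), uniformly in $\mathbf t,\alpha,\alpha'$,

$$\log\int\Lambda(y)^\alpha\Lambda(\mathbf ty)^{\alpha'}d\gamma\le\nu\big(\alpha^2+\alpha'^2+2\alpha\alpha'q-\alpha-\alpha'+o(1)\big).\tag{8}$$

Fix $\delta\in(0,1)$ with $(1+\delta)\kappa_1^2<1$, and let

$$\mathcal E=\{\log\Lambda(\mathbf V)\le(1+\delta)\nu\}.$$

Markov's inequality and (8), with $\alpha=1+\delta/2$ and $\alpha'=0$, give

$$\mathbb P(\mathcal E^c)\le e^{-(\delta^2/4-o(1))\nu}\le e^{-cN}.$$

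Put $\Lambda_0=\Lambda\,\mathbf 1\{\log\Lambda\le(1+\delta)\nu\}$. The law of $(Y_i')_i$, restricted to $\mathcal E$, has density $\bar\Lambda(y)=\mathbb E_{\mathbf t}\Lambda_0(\mathbf ty)$. By the Cauchy–Schwarz inequality, it suffices to show that

$$\|\bar\Lambda\|_2^2=\mathbb E_{\mathbf t}\,\mathcal I(\mathbf t)\le e^{Cr\log^2n},\qquad\text{where }\ \mathcal I(\mathbf t)=\int\Lambda_0(y)\Lambda_0(\mathbf ty)\,d\gamma .$$

*Large overlaps.* Take $\alpha=\alpha'=1/(1+q)$ in (8), and use $\Lambda_0\le\Lambda^\alpha e^{(1-\alpha)(1+\delta)\nu}$. This gives

$$\log\mathcal I(\mathbf t)\le(1+\delta)\,\nu\,\frac{2q}{1+q}+o(\nu).$$

The overlap takes at most $n^4$ values. Since $(1+\delta)\kappa_1^2<1$, Lemma 11(i) gives

$$\mathbb E[\mathcal I;\,q>q_0]\le n^4e^{-c(r-1)N}\le1 .$$

*Small overlaps.* Dropping the truncation, we have

$$\mathcal I(\mathbf t)\le\int\Lambda(y)\Lambda(\mathbf ty)\,d\gamma=\det(I-KK_{\mathbf t})^{-1/2}.$$

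Because $\|KK_{\mathbf t}\|_{\rm op}=o(1)$, it follows that

$$\log\mathcal I(\mathbf t)\le\tfrac12\operatorname{tr}(KK_{\mathbf t})+\|KK_{\mathbf t}\|_F^2 .$$

The identity $K^2=\omega^2(r-1)I+\omega(r-2)K$ gives

$$\|KK_{\mathbf t}\|_F^2=\operatorname{tr}(K^2K_{\mathbf t}^2)=\omega^4(r-1)^2rD+\omega^2(r-2)^2\operatorname{tr}(KK_{\mathbf t}).$$

The first term is at most $16rN^2/D\le Cr\log^2n$. The coefficient of the trace in the second term tends to zero. By (7),

$$\log\mathcal I(\mathbf t)\le4(r-1)Nq+Cr\log^2n .$$

Lemma 11(ii) now gives $\mathbb E[\mathcal I;\,q\le q_0]\le(C_0r)^re^{Cr\log^2n}$. Adding the two ranges proves the lemma. □
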